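# Uniqueness of Optimal Schedules in a Finite-Horizon Production Inventory Model: Weaker Conditions and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of $n$ production cycles over a finite horizon for a deteriorating item with production rate $p$ and continuous demand rate $0<D<p$. Benkherouf and Boushehri proved that the optimal schedule is unique under two assumptions which force a $C^2$ demand rate to be monotone. For $C^1$ demand, we replace these by one weaker condition. It holds at every deterioration rate when $D$ and $p-D$ are log-concave, and it also admits demand with a peak. When $D'$ has bounded variation, we prove uniqueness for all large $n$ provided that an index $\Theta$, which vanishes for smooth demand, is less than $1$. This threshold is exact for piecewise $C^2$ demand whose corners satisfy a rational independence condition: if $\Theta>1$, then for every large $n$ some nearby horizon has two optimal schedules. As a consequence, log-concavity of $D$ alone does not ensure uniqueness at any finite production rate.

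## 1. Introduction

This paper asks when the production lot size model with time-varying demand and deteriorating items has only one optimal schedule. The question matters because schedules are computed from the first-order conditions, which may have several solutions.

For instantaneous replenishment, Donaldson [1] treated linear demand, and Henery [2] obtained uniqueness for log-concave demand. Benkherouf and Gilding [3] turned these arguments into a general theory based on two differential inequalities for the cost of a cycle. Benkherouf and Boushehri [4] applied that theory to a finite production rate with deterioration. Their main results, Theorems 4.6 and 4.7 of [4], give uniqueness for each number $n$ of cycles, and convexity of the optimal cost in $n$, under two assumptions (A1) and (A2). Later work carried the method to batching and rework models [5, 6].

The two inequalities are restrictive in the model of [4]. We show that they exclude every $C^2$ demand rate with a peak or a trough. They even exclude a given increasing linear demand rate once $p$ is large. We obtain the following improvements.

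1. For $C^1$ demand, one strictly weaker condition gives uniqueness for every $n$ (Theorem 4.4). It holds whenever $D$ and $p-D$ are log-concave. In [4] this pair of properties arises only in the limit of no deterioration.
2. If $D'$ has bounded variation and an index $\Theta$ is less than $1$, then uniqueness holds for all large $n$, whatever the shape of $D$ (Theorem 4.7). The index does not depend on the deterioration rate, and it vanishes when $D'$ is absolutely continuous.
3. For piecewise $C^2$ demand with rationally independent corners, in the sense of Theorem 4.9, the threshold $\Theta=1$ is exact. This also shows that (A2) cannot simply be deleted from [4] (Example 4.10).
4. The optimal cost is strictly convex in $n$ for every continuous demand rate (Theorem 4.11).

Several ideas have precedents. Row sums of a tridiagonal Hessian underlie [3] and uniqueness proofs in quantization such as [7]. Uniqueness for a large number of free knots was proved for spline approximation of sufficiently smooth functions by Barrow, Chui, Smith and Ward [8] and by Chow [9]. Those results concern other cost functions, and we know of no earlier threshold like the one in item 3. Item 4 is a strict form of the known interchange argument for Monge costs [10].

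Section 2 describes the model, and Section 3 develops a second-order test for uniqueness. Section 4 contains the main results, and Section 5 offers concluding remarks.

## 2. Mathematical Model

The assumptions are those of [4]:

1. one item is produced during $[0,H]$, at a constant rate $p$ whenever production is on;
2. the demand rate $D$ is continuous, with $0<D(t)<p$;
3. stock decays at a constant rate $\alpha>0$;
4. there are no shortages, and each cycle begins and ends with zero stock.

We use the following notation:

- $K>0$: the setup cost of a cycle;
- $c_h,\ c_1$: the unit holding and deterioration costs;
- $E=p-D$, $\ w=DE$, and $\rho=\log(D/E)$.

In a cycle $[x,y]$, production stops at a time $\tau$. The stock satisfies $I'=E-\alpha I$ before $\tau$ and $I'=-D-\alpha I$ after it. The conditions $I(x)=I(y)=0$ give

$$p\int_x^\tau e^{\alpha s}ds=\int_x^y e^{\alpha s}D(s)\,ds. \tag{2.1}$$

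The holding and deterioration cost of the cycle is $(c_h+\alpha c_1)R(x,y)$, where

$$R(x,y)=\int_x^y I(s)\,ds=\frac p\alpha(\tau-x)-\frac1\alpha\int_x^yD(s)\,ds. \tag{2.2}$$

This agrees with (2.18) of [4]. After rescaling $K$, we take $c_h+\alpha c_1=1$.

Put $A=e^{\alpha(y-\tau)}$ and $B=e^{\alpha(x-\tau)}$. By (2.1),

$$U:=\int_x^y e^{\alpha(s-\tau)}D(s)\,ds=\frac p\alpha(1-B),\qquad V:=\int_x^y e^{\alpha(s-\tau)}E(s)\,ds=\frac p\alpha(A-1). \tag{2.3}$$

**Lemma 2.1.** *The functions $R,U,V$ are continuously differentiable, and*

$$pR_x=-E(x)U,\qquad pR_y=D(y)V,\qquad pR_{xy}=-AB\,E(x)D(y)<0,$$

$$U_x=-B\{BD(x)+\alpha U\},\qquad U_y=AB\,D(y),$$

$$V_x=-AB\,E(x),\qquad V_y=A\{AE(y)-\alpha V\}.$$

*Proof.* Equation (2.1) gives $p\tau_x=BE(x)$ and $p\tau_y=AD(y)$. Differentiate (2.2) and (2.3), and use $p-BE(x)=BD(x)+\alpha U$ and $p-AD(y)=AE(y)-\alpha V$. ∎

An *$n$-cycle schedule with horizon $h\in(0,H]$* is a sequence $0=t_0<t_1<\dots<t_n=h$. It is *optimal* if it minimizes

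$$S_n=\sum_{i=1}^nR(t_{i-1},t_i)$$

for the given $n$ and $h$. Let $s_n$ be the minimum for $h=H$. The planning problem is to minimize $nK+s_n$ over $n$.

A subscript $i$ on $A,B,U,V$ refers to the cycle $[t_{i-1},t_i]$. A schedule is *stationary* if $\nabla S_n=0$, that is, if

$$\frac{V_i}{E(t_i)}=\frac{U_{i+1}}{D(t_i)}=:\lambda_i,\qquad 1\le i\le n-1. \tag{2.4}$$

**Lemma 2.2.** *For each $n$ and $h$, an optimal schedule exists, and every optimal schedule is stationary. Moreover, $0<s_{n+1}<s_n$.*

*Proof.* The function $S_n$ has a minimum on the closed simplex $0\le t_1\le\dots\le t_{n-1}\le h$. Since $R(t,t)=0$ and $R_{xy}<0$, we have $R(x,z)>R(x,y)+R(y,z)$ for $x<y<z$. Splitting a cycle therefore lowers the cost strictly. Hence a minimizer has no empty cycle, and the assertions follow. ∎

## 3. Technical Preliminaries

In this section $n\ge2$, and $D$ is Lipschitz with a left derivative at each point of $(0,H]$. Primes denote left derivatives.

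Fix a stationary schedule. Equation (2.4) reads $\rho(t_i)+\log V_i-\log U_{i+1}=0$. Its linearization in a direction $z=(z_0,\dots,z_n)$ is

$$(Jz)_i=\rho'(t_i)z_i+\frac{(V_x)_iz_{i-1}+(V_y)_iz_i}{V_i}-\frac{(U_x)_{i+1}z_i+(U_y)_{i+1}z_{i+1}}{U_{i+1}}. \tag{3.1}$$

Let $\mu_i=\lambda_iw(t_i)$ and $a_i=A_iB_iE(t_{i-1})D(t_i)>0$. By Lemma 2.1,

$$\mu_i(Jz)_i=-a_iz_{i-1}+d_iz_i-a_{i+1}z_{i+1}$$

for some numbers $d_i$. For $z_0=z_n=0$, define

$$Q(z)=\sum_{i=1}^{n-1}\mu_iz_i(Jz)_i.$$

If $D$ is $C^1$ near $t_1,\dots,t_{n-1}$, then $Q/p$ is the Hessian form of $S_n$.

Suppose that $z_i=v_iu_i$, with all $v_i>0$ and $u_0=u_n=0$. Expanding the squares gives the classical Jacobi identity

$$Q(z)=\sum_{i=1}^na_iv_{i-1}v_i(u_i-u_{i-1})^2+\sum_{i=1}^{n-1}\mu_iv_i(Jv)_i\,u_i^2. \tag{3.2}$$

**Lemma 3.1.** *Fix $n$. Suppose that $Q$ is positive definite at every stationary $n$-cycle schedule with horizon at most $H$. Then each horizon $h\le H$ has exactly one stationary $n$-cycle schedule. This schedule is optimal, and its first time $t_1$ increases strictly with $h$.*

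*Proof.* Extend $D$ by the constant $D(H)$ beyond $H$. Since $U_y>0$, equation (2.4) determines at most one $t_{i+1}$ from $t_{i-1}$ and $t_i$. Let $\Omega$ be the set of $s\in(0,H)$ for which this recursion, started at $t_1=s$, produces $t_2(s),\dots,t_n(s)$. The set $\Omega$ is open, and the $t_i(s)$ are continuous on it.

The set $\Omega_H=\{s\in\Omega:t_n(s)\le H\}$ is closed in $(0,H)$. Indeed, a limit of stationary schedules with $t_1>0$ satisfies (2.4), and (2.4) shows successively that none of its cycles is empty.

Let $s\in\Omega_H$. We claim that each $t_k$, $k\ge1$, has a positive left derivative $z_k$ at $s$. We have $z_0=0$ and $z_1=1$. Suppose the claim holds up to some $k<n$. As $z_k>0$, the chain rule for left derivatives applies to $D(t_k(s))$. So $z_{k+1}$ exists, and $(Jz)_i=0$ for $i\le k$. Consequently,

$$0<Q(0,z_1,\dots,z_k,0,\dots,0)=a_{k+1}z_kz_{k+1},$$

and the claim follows.

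Now let $0<s<s'$ with $s'\in\Omega_H$. The function $t_n$ attains a minimum on the compact set $\Omega_H\cap[s,s']$. By the claim, it cannot do so at a point greater than $s$. Thus $s\in\Omega_H$ and $t_n(s)<t_n(s')$. Lemma 2.2 completes the proof. ∎

Write $\langle\cdot\rangle^E_{[x,y]}$ and $\langle\cdot\rangle^D_{[x,y]}$ for averages over $[x,y]$ with weights $e^{\alpha s}E(s)$ and $e^{\alpha s}D(s)$, respectively. The next identity is the main tool of the paper.

**Lemma 3.2.** *Let $v$ be a Lipschitz function with left derivatives, let $v_i=v(t_i)$, and put*

$$F_E=v'+v\Big(\alpha+\frac{E'}E\Big),\qquad F_D=v'+v\Big(\alpha+\frac{D'}D\Big).$$

*At a stationary schedule,*

$$(Jv)_i=A_i\big\{\langle F_E\rangle^E_{[t_{i-1},t_i]}-F_E(t_i)\big\}+B_{i+1}\big\{F_D(t_i)-\langle F_D\rangle^D_{[t_i,t_{i+1}]}\big\}+\alpha\lambda_iv'(t_i). \tag{3.3}$$

*Proof.* We have $(e^{\alpha s}Ev)'=e^{\alpha s}EF_E$, and similarly for $D$. So on any cycle $[x,y]$, Lemma 2.1 gives

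$$\frac{V_xv(x)+V_yv(y)}V=A\{\langle F_E\rangle^E-\alpha v(y)\},\qquad \frac{U_xv(x)+U_yv(y)}U=B\{\langle F_D\rangle^D-\alpha v(x)\}. \tag{3.4}$$

Also, $\rho'v=F_D-F_E$. Substituting in (3.1) yields the first two terms of (3.3), together with the remainder

$$(A_i-1)(F_E-\alpha v)(t_i)+(1-B_{i+1})(F_D-\alpha v)(t_i).$$

By (2.3) and (2.4), $A_i-1=\alpha\lambda_iE(t_i)/p$ and $1-B_{i+1}=\alpha\lambda_iD(t_i)/p$. The remainder is therefore

$$\frac{\alpha\lambda_i}p\{(E+D)v'+(E'+D')v\}(t_i)=\alpha\lambda_iv'(t_i). \qquad ∎$$

For comparison, we recall the inequalities of [3]. They require a function $f$ such that, for $x<y$,

$$R_{xx}+R_{xy}+f(x)R_x\ge0,\qquad R_{yy}+R_{xy}+f(y)R_y\ge0. \tag{3.5}$$

Lemmas 4.4 and 4.5 of [4] derive (3.5) from (A1) and (A2), and this is the only use made there of the two assumptions. Assumption (A1) says that, for each $x$, the function

$$u\longmapsto\frac{D'(u)}{D(u)}\Big(1+\frac{2\alpha}p\int_x^ue^{\alpha(s-x)}D(s)\,ds\Big)^{-1}$$

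is nonincreasing for $u\ge x$. We shall not need the explicit form of (A2).

## 4. Optimal Production Plan

We begin with uniqueness for every $n$. Let $D\in C^1[0,H]$, and write $\varphi=E'/E$ and $\psi=D'/D$. Consider the following assumption.

**(C)** Whenever $0\le x<t<y\le H$ and $D(t)V(x,t)=E(t)U(t,y)$,

$$A(x,t)\big\{\langle\varphi\rangle^E_{[x,t]}-\varphi(t)\big\}+B(t,y)\big\{\psi(t)-\langle\psi\rangle^D_{[t,y]}\big\}\ge0. \tag{4.1}$$

**Lemma 4.1.** *Each of the following implies* (C):

1. *$D$ and $p-D$ are log-concave;*
2. *$D\in C^2$ and, for all $0\le s\le t\le u\le H$,*

$$e^{\alpha(t-s)}\frac{E(t)}{E(s)}(\log E)''(s)+e^{\alpha(t-u)}\frac{D(t)}{D(u)}(\log D)''(u)\le0; \tag{4.2}$$

3. *the inequalities* (3.5) *hold for some $f$.*

*Proof.* (1) The functions $\varphi$ and $\psi$ are nonincreasing, so both terms of (4.1) are nonnegative.

(2) Let $\lambda=V(x,t)/E(t)=U(t,y)/D(t)$, and put

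$$M_1=\max_{s\le t}\frac{\varphi'(s)}{e^{\alpha s}E(s)},\qquad M_2=\max_{u\ge t}\frac{\psi'(u)}{e^{\alpha u}D(u)},\qquad W(s)=\int_x^se^{\alpha\xi}E(\xi)\,d\xi.$$

Integration by parts gives

$$\langle\varphi\rangle^E_{[x,t]}-\varphi(t)=-\frac1{W(t)}\int_x^t\varphi'W\,ds\ge-\frac12M_1W(t).$$

Since $A(x,t)W(t)=\lambda e^{\alpha t}E(t)$, the first term of (4.1) is at least $-\frac12\lambda e^{\alpha t}M_1E(t)$. The same calculation, with $\int_u^ye^{\alpha\xi}D\,d\xi$ in place of $W$, shows that the second is at least $-\frac12\lambda e^{\alpha t}M_2D(t)$. Finally, (4.2) states that $M_1E(t)+M_2D(t)\le0$.

(3) By Lemma 2.1 and (3.4) with $v=1$, the inequalities (3.5) are equivalent to

$$\varphi(t)+B(t,y)\langle\psi\rangle^D_{[t,y]}\le-f(t)\le\psi(t)+A(x,t)\langle\varphi\rangle^E_{[x,t]}. \tag{4.3}$$

The right member minus the left member is $(J\mathbf 1)_i$ for the triple $(x,t,y)$. When the triple satisfies (2.4), Lemma 3.2 identifies this with the left side of (4.1). ∎

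**Remark 4.2.** Let $D\in C^2$ satisfy (3.5). Letting $x,y\to t$ in (4.3) forces $f=-\varphi-\psi$. Hence $A\langle\varphi\rangle^E\ge\varphi(t)$ and $B\langle\psi\rangle^D\le\psi(t)$. Expanding these to first order in $t-x$ and $y-t$ gives

$$(\log E)''\le\frac{2\alpha}pE',\qquad(\log D)''\le\frac{2\alpha}pD'. \tag{4.4}$$

Together these imply that $|D''|$ is at most a constant times $|D'|$. By Gronwall's inequality, $D$ is constant or $D'$ has no zero. For linear demand with slope $b>0$, (4.4) also requires $2\alpha(p-D)^2\le bp$.

**Example 4.3.** By Lemma 4.1(1), every linear or exponential demand rate with $0<D<p$ satisfies (C), for all $\alpha$ and $H$. In contrast, (3.5) fails for $D=100+50t$, $p=1000$ and $\alpha=0.1$.

By Lemma 4.1(2), a $C^2$ demand rate with $(\log D)''<0$ on $[0,H]$ satisfies (C) for all sufficiently large $p$, because $(\log E)''=O(1/p)$.

For a concave quadratic, use $(\log E)''\le|D''|/E$ and $(\log D)''\le-|D''|/D$. Then (4.2) holds if

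$$e^{\alpha H}\frac{(\max D)^2}{\min D}\le\frac{(\min E)^2}{\max E}.$$

This covers $D=100+40t-10t^2$ with $H=4$, $p=500$ and $\alpha=0.1$. That demand rate has a peak, so it violates (3.5).

**Theorem 4.4.** *Let $D\in C^1[0,H]$ satisfy* (C). *For every $n$ and every horizon $h\le H$, there is exactly one stationary $n$-cycle schedule, and it is the unique optimal schedule.*

*Proof.* By Lemma 3.2, (C) gives $(J\mathbf 1)_i\ge0$ at every stationary schedule. Identity (3.2) with $v=1$ shows that $Q$ is positive definite. Apply Lemma 3.1. ∎

By Lemma 4.1(3) and Example 4.3, this theorem strictly extends Theorem 4.6 of [4].

We now drop all assumptions on the shape of demand. Suppose that $D$ is an indefinite integral of a function of bounded variation. Then $D'$ is left continuous; we set $D'(0)=D'(0+)$. Let $D''_{\rm s}$ be the singular part of the measure $dD'$ on $(0,H)$, including its atoms. Define

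$$\sigma(t)=\int_0^t\sqrt{w}\,ds,\qquad \Lambda=\sigma(H),\qquad \gamma=\frac p{2w^{3/2}}\,D''_{\rm s},\qquad \mathcal E(u)=\int_0^H\Big(\frac{du}{d\sigma}\Big)^2d\sigma,$$

and

$$\Theta=\sup\Big\{\int u^2\,d|\gamma|\ :\ u\text{ absolutely continuous},\ u(0)=u(H)=0,\ \mathcal E(u)\le1\Big\}. \tag{4.5}$$

The index $\Theta$ does not involve $\alpha$, and $\Theta=0$ if $D'$ is absolutely continuous. For $u$ vanishing at $0$ and $H$, the Cauchy–Schwarz inequality gives $u^2\le\mathcal E(u)\,\sigma(\Lambda-\sigma)/\Lambda$. Hence

$$\Theta\le\int\frac{\sigma(\Lambda-\sigma)}\Lambda\,d|\gamma|. \tag{4.6}$$

Equality holds when $\gamma$ is a single atom, as a tent function of $\sigma$ shows.

For a stationary $n$-cycle schedule with horizon $h\le H$, put

$$\varepsilon=\frac{\sigma(h)}n,\qquad\Delta_i=t_i-t_{i-1},\qquad\sigma_i=\sigma(t_i)-\sigma(t_{i-1}),\qquad\omega_i=\varepsilon+|dD'|\big([t_{i-1},t_i)\big).$$

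All $O$ and $o$ terms below refer to $n\to\infty$. They are uniform over these schedules and depend only on $D,p,\alpha,H$. Note that $\varepsilon\le\Lambda/n$ and $\sum\omega_i=O(1)$.

**Lemma 4.5.** *We have $\sigma_i=\varepsilon(1+O(\varepsilon))$ and $\lambda_i\sqrt{w(t_i)}=\varepsilon(1+O(\varepsilon))$.*

*Proof.* Let $P_i=U_iV_i$, and let $\bar D_i$ be the average of $D$ over cycle $i$ with weight $e^{\alpha s}$. Then

$$\bar\rho_i:=\log\frac{U_i}{V_i}=\log\frac{\bar D_i}{p-\bar D_i}$$

is a value taken by $\rho$ on that cycle. From (2.4),

$$\log(P_{i+1}/P_i)=2\rho(t_i)-\bar\rho_i-\bar\rho_{i+1}.$$

Since $\rho$ is Lipschitz, all ratios $P_i/P_j$ are bounded. By (2.3), $P_i$ is comparable to $\Delta_i^2$. So every $\Delta_i$ is comparable to $\varepsilon$.

Put $e_k=\rho(t_{k-1})+\rho(t_k)-2\bar\rho_k$. Summing the last display gives, for $i\ge2$,

$$\log\frac{P_i}{P_1}=\{\rho(t_1)-\bar\rho_1\}+\sum_{k=2}^{i-1}e_k+\{\rho(t_{i-1})-\bar\rho_i\}. \tag{4.7}$$

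The average $\bar D_k$ differs from the unweighted average of $D$ by $O(\varepsilon^2)$. The latter differs from $\frac12\{D(t_{k-1})+D(t_k)\}$ by $O(\varepsilon\omega_k)$. As $\rho$ is a smooth function of $D$, we get $e_k=O(\varepsilon\omega_k)$. Thus (4.7) is $O(\varepsilon)$.

Finally, (2.3) shows that both $\sqrt{P_i}$ and $\lambda_i\sqrt{w(t_i)}$ equal $\sigma_i(1+O(\varepsilon))$. Since $\sum\sigma_i=n\varepsilon$, the lemma follows. ∎

For $t\in[t_{i-1},t_i)$, let $\theta(t)=(t-t_{i-1})/\Delta_i$ be the position of $t$ within its cycle. Given $u_0,\dots,u_n$ with $u_0=u_n=0$, let $u$ be the interpolating function that is linear in $\sigma$ on each cycle and zero on $[h,H]$.

**Lemma 4.6.** *If $z_i=u_i/\sqrt{w(t_i)}$, then*

$$\frac{Q(z)}\varepsilon=(1+o(1))\,\mathcal E(u)+\int_{[0,h)}(2\theta-1)\,u^2\,d\gamma, \tag{4.8}$$

*uniformly in $u$.*

*Proof.* Use (3.2) with $v=w^{-1/2}$. We have $a_iv_{i-1}v_i=1+O(\varepsilon)$, and Lemma 4.5 gives $\mu_iv_i=\varepsilon(1+O(\varepsilon))$. Therefore

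$$\frac{Q(z)}\varepsilon=(1+O(\varepsilon))\,\mathcal E(u)+\sum_i(1+O(\varepsilon))(Jv)_i\,u_i^2. \tag{4.9}$$

For this choice of $v$,

$$F_E=\alpha v-g,\qquad F_D=\alpha v+g,\qquad\text{where } g=\frac{pD'}{2w^{3/2}}.$$

The functions $g,v',F_E,F_D$ oscillate by $O(\omega_i)$ on cycle $i$. Let a hat with subscript $i$ denote the unweighted average over that cycle. In (3.3), the factors $A_i$ and $B_{i+1}$, and the normalized weights, are $1+O(\varepsilon)$. So, up to an error $O(\varepsilon(\omega_i+\omega_{i+1}))$,

$$(Jv)_i=2g(t_i)-\hat g_i-\hat g_{i+1}+\alpha\{\hat v_i-\hat v_{i+1}+\lambda_iv'(t_i)\}.$$

To the same accuracy, $\hat v_i-\hat v_{i+1}=-\frac12(\Delta_i+\Delta_{i+1})v'(t_i)$. Also, by (2.3) and (2.4), $\lambda_i$ differs from each of $\Delta_i$ and $\Delta_{i+1}$ by $O(\varepsilon^2)$. The term in braces can thus be absorbed in the error. In particular, $\sum|(Jv)_i|=O(1)$.

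By Fubini's theorem,

$$g(t_i)-\hat g_i=\int_{[t_{i-1},t_i)}\theta\,dg,\qquad g(t_{i-1})-\hat g_i=-\int_{[t_{i-1},t_i)}(1-\theta)\,dg.$$

Moreover, $u^2=O(1)\mathcal E(u)$, and $u^2$ oscillates by $O(\varepsilon^{1/2})\mathcal E(u)$ on each cycle. Hence the sum in (4.9) equals

$$\int_{[0,h)}(2\theta-1)u^2\,dg+O(\varepsilon^{1/2})\,\mathcal E(u).$$

We have $dg=q\,dt+d\gamma$ with $q\in L^1[0,H]$. Given $\eta>0$, choose a Lipschitz function $q_\eta$ with $\|q-q_\eta\|_1<\eta$. Since $2\theta-1$ has mean zero on every cycle,

$$\Big|\int_0^h(2\theta-1)u^2q\,dt\Big|\le(C\eta+C_\eta\varepsilon^{1/2})\,\mathcal E(u),$$

with $C$ independent of $\eta$. This term is therefore $o(1)\mathcal E(u)$, which proves (4.8). ∎

**Theorem 4.7.** *Suppose that $D'$ has bounded variation and $\Theta<1$. There is an $n_0$ such that, for every $n\ge n_0$ and every horizon $h\le H$, there is exactly one stationary $n$-cycle schedule, and it is the unique optimal schedule. In particular, this holds whenever $D'$ is absolutely continuous.*

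*Proof.* Since $|2\theta-1|\le1$, Lemma 4.6 gives $Q(z)/\varepsilon\ge(1-\Theta-o(1))\mathcal E(u)$. Apply Lemma 3.1. ∎

The theorem covers all smooth seasonal demand rates with $0<D<p$. Among them is the rate $2\sin10t+2\cos10t+4$, which is used in [4] to exhibit nonuniqueness for two cycles without deterioration.

To prove a converse, let $D$ be *piecewise $C^2$*. By this we mean that $D$ is continuous, and is $C^2$ on each closed interval into which points $0<c_1<\dots<c_m<H$ divide $[0,H]$. The measure $\gamma$ then consists of masses

$$\gamma_j=\frac{p\,\{D'(c_j+)-D'(c_j-)\}}{2w(c_j)^{3/2}}$$

at the corners $c_j$. The contribution of $c_j$ to (4.8) depends on $\theta_j:=\theta(c_j)$, so we need to locate the corners within their cycles.

**Lemma 4.8.** *Let $D$ be piecewise $C^2$, and fix $h_1\in(c_m,H)$. There are constants $b_1,\dots,b_m$ such that every stationary schedule with horizon in $[h_1,H]$ satisfies*

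$$\theta_j\equiv\kappa\,\sigma(c_j)-b_j-\sum_{l<j}\gamma_l\{\sigma(c_j)-\sigma(c_l)\}\,\theta_l(1-\theta_l)+o(1)\pmod1, \tag{4.10}$$

*where $\kappa=1/\sigma(t_1)$.*

*Proof.* Suppose that $[t_{i-1},t_i)$ contains no corner. Expand about its midpoint, where all coefficients below are evaluated. Then

$$\tau=t_{i-1}+\frac Dp\Delta_i+O(\varepsilon^2),\qquad \bar D_i=D+\Big(\frac{D''}{24}+\frac{\alpha D'}{12}\Big)\Delta_i^2+o(\varepsilon^2).$$

It follows that

$$\log\frac{\sqrt{P_i}}{\sigma_i}=\alpha\Big(\frac12-\frac Dp\Big)\Delta_i+O(\varepsilon^2),\qquad \rho(t_i)-\bar\rho_i=\frac{\rho'}2\Delta_i+O(\varepsilon^2),$$

$$e_i=\Big(\frac{\rho''}4-\frac{pD''}{12w}-\frac{\alpha\rho'}6\Big)\Delta_i^2+o(\varepsilon^2).$$

Now suppose that $[t_{i-1},t_i)$ contains $c_l$. On this cycle, $D$ is a linear function plus $\{D'(c_l+)-D'(c_l-)\}(t-c_l)_+$, up to $O(\varepsilon^2)$. Since $d\rho/dD=p/w$, we obtain

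$$e_i=\frac{p\,\{D'(c_l+)-D'(c_l-)\}}{w(c_l)}\Delta_i\theta_l(1-\theta_l)+O(\varepsilon^2)=2\varepsilon\gamma_l\theta_l(1-\theta_l)+O(\varepsilon^2).$$

Insert these expansions in (4.7), using $\Delta_i=\varepsilon w^{-1/2}(1+O(\varepsilon))$. The terms $e_k$ from cycles without corners add up to $\varepsilon$ times a Riemann sum of a fixed piecewise continuous function, plus $o(\varepsilon)$. Hence there is a bounded piecewise continuous function $\beta$, independent of the schedule, such that

$$\log\frac{\sigma_i}{\sigma_1}=\varepsilon\Big\{\beta(t)+\sum_{c_l<t}\gamma_l\theta_l(1-\theta_l)\Big\}+o(\varepsilon)$$

whenever $t$ lies in a cycle $i$ without a corner. Since $\kappa=1/\sigma_1$ and $\kappa\varepsilon\to1$,

$$\frac1{\sigma_i}=\kappa-\beta(t)-\sum_{c_l<t}\gamma_l\theta_l(1-\theta_l)+o(1).$$

On the at most $m$ other cycles, $1/\sigma_i=\kappa+O(1)$ by Lemma 4.5.

Integrate the step function $1/\sigma_i$ with respect to $\sigma$ over $[0,c_j]$. Each complete cycle contributes $1$, and the incomplete one contributes $\theta_j+O(\varepsilon)$. This gives (4.10), with $b_j=\int_0^{c_j}\beta\,d\sigma$. ∎

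**Theorem 4.9.** *Let $D$ be piecewise $C^2$, with $\sigma(c_1),\dots,\sigma(c_m)$ linearly independent over $\mathbb Q$; this is automatic if $m=1$. Suppose that $\Theta>1$, and let $0<\eta<H$. For every sufficiently large $n$, some horizon $h\in(H-\eta,H)$ has at least two optimal $n$-cycle schedules. For each such $n$, the same conclusion holds for every continuous demand rate sufficiently close to $D$ in the uniform norm.*

*Proof.* Choose $u$, vanishing at $0$ and $H$, with $\sum|\gamma_j|u(c_j)^2>\mathcal E(u)$. By approximation, we may assume that $u$ vanishes on $[h_1,H]$, where $\max(c_m,H-\eta)<h_1<H$. Choose $\theta_j^*\in(0,1)$, close to $0$ if $\gamma_j>0$ and close to $1$ otherwise, so that

$$\mathcal E(u)+\sum_j(2\theta_j^*-1)\gamma_ju(c_j)^2<0. \tag{4.11}$$

Fix $h_1<h_2<h_3<H$. By Kronecker's theorem, every orbit of the linear flow with velocity $(\sigma(c_1),\dots,\sigma(c_m))$ is dense in the torus $\mathbb R^m/\mathbb Z^m$. By compactness, the flow meets any given nonempty open set during every sufficiently long time interval. We can therefore choose $\kappa_n\in[n/\sigma(h_3),\,n/\sigma(h_2)]$ such that, for each $j$,

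$$\kappa_n\sigma(c_j)-b_j-\sum_{l<j}\gamma_l\{\sigma(c_j)-\sigma(c_l)\}\theta_l^*(1-\theta_l^*)\longrightarrow\theta_j^*\pmod1.$$

Define $\xi_n$ by $\sigma(\xi_n)=1/\kappa_n$.

Consider any stationary $n$-cycle schedules with $t_1=\xi_n$ and horizons in $[h_1,H]$. Lemma 4.8 and induction on $j$ give $\theta_j\to\theta_j^*$. In particular, for large $n$ no $t_i$ is a corner, so $Q/p$ is the Hessian form of $S_n$. The interpolants of the values $u(t_i)$ converge uniformly to $u$, and their energies $\mathcal E$ are at most $\mathcal E(u)$. By (4.8) and (4.11), $Q$ takes a negative value for large $n$. Such schedules are therefore not optimal.

Combining this with Lemma 4.5, we have, for all large $n$:

1. no optimal schedule with horizon in $[h_1,H]$ has $t_1=\xi_n$;
2. every optimal schedule with horizon $h_1$ has $t_1<\xi_n$;
3. every optimal schedule with horizon $H$ has $t_1>\xi_n$.

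For fixed $n$, limits of optimal schedules are optimal when the horizons converge and the demand rates converge uniformly. This follows from the continuity of $S_n$, after rescaling all schedules to one simplex. By compactness, (1)–(3) persist under small uniform perturbations of $D$.

For $D$ or such a perturbation, consider the horizons in $[h_1,H]$ that have an optimal schedule with $t_1\le\xi_n$, and those that have one with $t_1\ge\xi_n$. These two sets are closed and nonempty, and they cover $[h_1,H]$. So they have a common point $h$. By (2) and (3), $h\in(h_1,H)$. By (1), the two optimal schedules at $h$ are distinct. ∎

**Example 4.10.** Let demand rise to a plateau $rp$, where $0<r<1$, and reach it at time $c$. With one corner, (4.6) gives $\Theta=|\gamma_1|\,\sigma(c)\{1-\sigma(c)/\Lambda\}$.

If the rise is linear and $r\le\frac12$, then $\sigma(c)\le c\sqrt{w(c)}$ and $cD'(c-)<rp$. Hence $\Theta<1/\{2(1-r)\}\le1$, and Theorem 4.7 applies.

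If instead $D(t)=rp\min(e^{t-c},1)$, then letting $H\to\infty$ and afterwards $c\to\infty$ gives

$$\Theta\longrightarrow\frac r{2\{r(1-r)\}^{3/2}}\int_0^r\sqrt{\frac{1-x}x}\,dx>\frac1{1-r}>1.$$

So Theorem 4.9 applies for suitable $c$ and $H$. Fix a large $n$ and mollify $\log D$. The resulting demand rate is smooth, nondecreasing, log-concave and at most $rp$. It satisfies (A1), because the function in (A1) is a product of nonnegative nonincreasing functions. Yet some horizon has two optimal $n$-cycle schedules.

Thus, for every $p$, $\alpha$ and $r$, assumption (A1) alone does not ensure uniqueness. Nor does Henery's condition of log-concavity, however small a fraction of capacity the demand is required to be.

It remains to choose the number of cycles.

**Theorem 4.11.** *For every continuous demand rate with $0<D<p$, we have $s_{n-1}+s_{n+1}>2s_n$ for all $n\ge2$.*

*Proof.* Let $(x_i)$ and $(y_i)$ be optimal schedules with $n-1$ and $n+1$ cycles. Let $j\ge1$ be the least index with $y_{j+1}\le x_j$. Such an index exists because $y_n<H=x_{n-1}$. Then $x_{j-1}<y_j<y_{j+1}\le x_j$. The schedules

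$$(y_0,\dots,y_j,x_j,\dots,x_{n-1}),\qquad(x_0,\dots,x_{j-1},y_{j+1},\dots,y_{n+1})$$

each have $n$ cycles. Their combined cost is

$$s_{n-1}+s_{n+1}+\int_{x_{j-1}}^{y_j}\int_{y_{j+1}}^{x_j}R_{xy}\,dy\,dx\le s_{n-1}+s_{n+1}.$$

Hence $2s_n\le s_{n-1}+s_{n+1}$.

If equality held, the second schedule would be optimal, and so stationary at $y_{j+1}$. Comparison with (2.4) for $(y_i)$ would give $V(x_{j-1},y_{j+1})=V(y_j,y_{j+1})$. This contradicts $V_x<0$. ∎

**Corollary 4.12.** *Let $N$ be the least $n$ with $s_n-s_{n+1}\le K$. If this inequality is strict at $N$, then $N$ is the only optimal number of cycles. Otherwise, the optimal numbers are exactly $N$ and $N+1$. Each optimal number has a unique optimal schedule in either of the following cases:*

1. *$D\in C^1[0,H]$ satisfies* (C);
2. *$D'$ has bounded variation, $\Theta<1$, and $K$ is sufficiently small.*

*Proof.* By Lemma 2.2 and Theorem 4.11, the differences $s_n-s_{n+1}$ are positive and decrease strictly to zero. This proves the first two assertions and shows that $N\to\infty$ as $K\to0$. Now apply Theorem 4.4 or Theorem 4.7. ∎

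## 5. Conclusion

The uniqueness theorem of [4] remains true under the single weaker condition (C). The gain comes from examining two adjacent cycles together. At a stationary schedule, deterioration terms which (3.5) bounds separately cancel exactly. When $D'$ has bounded variation and there are many cycles, the index $\Theta$ takes the place of assumptions on shape.

Under the hypotheses of Theorem 4.4 or Theorem 4.7, Lemma 3.1 shows that the optimal schedule can be found by bisection on $t_1$, using the recursion (2.4). The results also hold for the version of the model in [4] that charges for purchases instead of deterioration, since the two total costs differ by the constant $c_1\int_0^HD\,dt$.

Some questions remain. Condition (C) is sufficient, and we do not claim that it is necessary. No explicit value of $n_0$ is given. Theorem 4.9 produces nonuniqueness at horizons arbitrarily near $H$, and not necessarily at $H$ itself. We have not settled the case $\Theta=1$, nor the case $\Theta>1$ for demand rates outside the class of that theorem.
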